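# MUST THE BLOCKS OF THE APPROXIMATE REGENERATIVE BLOCK-BOOTSTRAP BE REGENERATIVE?

Claude

*Autonomous unpublished manuscript*

Key words: Bootstrap, Markov chains, Nummelin splitting, Edgeworth expansions, misspecification, Rota-Baxter identity.

## 1 Introduction

The *Approximate Regenerative Block Bootstrap* (ARBB) of Bertail & Clémençon (2004, 2006) carries the resampling idea of Datta & McCormick (1993) over to Markov chains without an atom. A coin with success probability $r(X_i,X_{i+1})$ decides whether the trajectory is cut after time $i$, and the pieces are resampled as if they were i.i.d. They really are i.i.d. when the coin is computed from the true transition density through the splitting of Nummelin (1978); see Mykland, Tierney & Yu (1995). In practice this density is estimated, possibly in a wrong model. The validity results known to us, including those of Ciołek (2016) and Choi & Ciołek (2025), are sufficient conditions which require the coin to approach Nummelin's. The converse does not seem to have been studied. Which coins give a valid bootstrap, and must their blocks be independent?

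We answer this question for the studentized sample mean. The chain is stationary, with a nonatomic invariant law $\mu$, a square integrable transition density and a one-step maximal correlation less than one. Validity is required for all bounded nonlattice functions of the state. We show that consistency does not require regeneration. Second order correctness, meaning an error $o_P(n^{-1/2})$, does require it as soon as the cuts are confined to a set $S$ with $\mu(S)<1$. Without this restriction there is exactly one further family of second order correct coins, which we call *sawtooth coins*. They exist for every reversible chain of our class whose density is bounded away from zero. For instance, if an i.i.d. uniform sample on $[0,1)$ is cut with the coin

$$r(x,y)=\frac{1-e^{-\{y-x\}}}{1-e^{-1}},\tag{1}$$

where $\{\cdot\}$ is the fractional part, then consecutive blocks are dependent and the ARBB is nevertheless second order correct. The characterization extends to convergent deterministic sequences of coins. It implies that the assumptions of Theorem 3.1 in Bertail & Clémençon (2004) do not suffice for the studentized rate stated there.

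A neighbouring problem is to decide when two chains have the same occupation statistics. For finite chains it is studied by Kim & Landim (2024) and Pemmasani (2026), and time reversal is always a solution. Our problem is different: a coin can make the ARBB imitate the reversed chain and still fail at second order. The obstruction turns out to be the identity of Baxter (1960), in weight zero and modulo constants. On the polynomial algebra, the injective solutions of that identity are known to be integration operators (Gubarev & Perepechko (2020)). Here it leads to integration on a circle.

Section 2 describes the ARBB with an arbitrary coin. Section 3 computes its error and characterizes the valid coins. Section 4 constructs non-regenerative coins and discusses estimated densities.

## 2 Arbitrary coins and ARBB

### 2.1 Notation and assumptions

Let $X=(X_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a countably generated space $(E,\mathcal E)$, with marginal law $\mu$ and transition probability $\Pi(x,dy)=p(x,y)\mu(dy)$. Kernels are taken relative to $\mu$, and identities between functions hold almost everywhere. We write $\langle f,g\rangle=\mu(fg)$, without conjugation, and $\|\cdot\|$ for the norm of $L^2(\mu)$ or of an operator on it. The transpose of an operator $T$ is $T^\top$, and $T$ is *skew* if $T^\top=-T$. Put $Mg=\mu(g)$. We assume

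$\mathcal H_0$: $\mu$ is nonatomic, $p\in L^2(\mu\otimes\mu)$ and $\varrho=\|\Pi-M\|<1$.

This covers the stationary Gaussian AR(1) model. The last condition is automatic when $\inf p>0$. It implies that

$$\|\Pi g\|\geq\|g\|\quad\text{only if } g \text{ is constant.}\tag{2}$$

Define

$$G=\sum_{k\geq1}(\Pi-M)^k,\qquad Z=I+G=(I-\Pi+M)^{-1},\qquad A=\tfrac12(G-G^\top).$$

The operators $G$ and $A$ are Hilbert-Schmidt, and $A=0$ exactly when $X$ is reversible. For a centered $f\neq0$, the asymptotic variance of the sample mean is

$$\sigma^2=\mu(f^2)+2\langle f,Gf\rangle=\|Zf\|^2-\|\Pi Zf\|^2>0.$$

### 2.2 Splitting with an arbitrary coin

A *coin* is a measurable map $r:E^2\to[0,1]$ such that $\beta=\iint rp\,d\mu\,d\mu>0$. Given $X$, cuts are made independently, with probability $r(X_i,X_{i+1})$ at time $i$. Let $C$ be the operator with kernel $c=rp$, and set

$$R=\Pi-C,\qquad s=C1,\qquad \check s=C^\top1.$$

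Thus $C$ describes the transitions that are cut, and $R$ those that are not.

We call $r$ *regenerative* if $c(x,y)=\beta^{-1}s(x)\check s(y)$. This is Nummelin's construction: the chain starts afresh after each cut, and the blocks are i.i.d. For any other coin, $X_i$ and $X_{i+1}$ are dependent given a cut at time $i$. The usual ARBB starts from a minorization $p(x,y)\geq\delta\phi(y)$ for $x\in S$ and from an estimate $p_m$ of $p$, and takes $r(x,y)=I\{x\in S\}\delta\phi(y)/p_m(x,y)$.

For a block $\mathcal B$, let $l(\mathcal B)$ be its length and $f(\mathcal B)$ the sum of $f$ over it. Let $Q_r$ be the law of the block that follows a cut at a given time. This block starts from the density $\check s/\beta$, moves according to $R$, and stops at $x$ with probability $s(x)$. Independent blocks with law $Q_r$, placed end to end, form a Markov chain with density

$$p_r(x,y)=p(x,y)-c(x,y)+\beta^{-1}s(x)\check s(y).$$

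This is the chain that the ARBB imitates. We denote its transition operator by $\Pi_r$.

**Lemma 2.1** *Under $\mathcal H_0$, we have $\|R\|<1$ for every coin. Moreover $\Pi_r$ leaves $\mu$ invariant and satisfies $\mathcal H_0$.*

**Proof:** The operator $R$ is compact and its kernel lies between $0$ and $p$. It therefore attains its norm at some $g\geq0$ with $\|g\|=1$. If $\|Rg\|\geq1$, then $g=1$ by (2), whereas $\|R1\|=\|1-s\|<1$.

Clearly $\Pi_r1=\Pi_r^\top1=1$ and $p_r\in L^2(\mu\otimes\mu)$. Suppose that $\|\Pi_rg\|=\|g\|$. Equality in Jensen's inequality gives $g(y)=\Pi_rg(x)$ on $\{p_r>0\}$. This set contains $\{p>0\}$ up to a null set, because $c(x,y)=0$ where $s(x)\check s(y)=0$. Hence $\Pi g=\Pi_rg$, and $g$ is constant by (2). Compactness then gives $\|\Pi_r-M\|<1$. ■

Define $G_r$, $Z_r$ and $A_r$ from $\Pi_r$ as in § 2.1. The effect of the coin is summarized by the Hilbert-Schmidt operator

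$$W=G-G_r=Z(\Pi-\Pi_r)Z_r.\tag{3}$$

It satisfies $W1=W^\top1=0$, and it vanishes exactly when $r$ is regenerative. Since $\check s=(I-R^\top)1$, we also have

$$Q_r(f(\mathcal B))=\beta^{-1}\langle\check s,(I-R)^{-1}f\rangle=\mu(f)/\beta.\tag{4}$$

The coin may depend on the sample size, subject to

$\mathcal H_1$: The coins $r_n$ are deterministic, and $\iint|r_n-r|\,p\,d\mu\,d\mu\to0$ for some coin $r$.

Objects built from $r_n$ carry the index $n$. By dominated convergence $c_n\to c$ in $L^2(\mu\otimes\mu)$, so that $R_n\to R$ and $W_n\to W$ in norm.

Deterministic coins correspond to the "2-split" method with its training segment held fixed. Indeed, two stretches of $X$ lying $g$ steps apart are within $O(\varrho^g)$ of independence in total variation. We do not consider the law averaged over the training segment.

### 2.3 The resampling algorithm

The data are $X_1,\dots,X_{n+1}$ and the parameter is $\mu(f)$.

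1. Toss the coin $r_n$ at times $1,\dots,n$. Keep the blocks $\mathcal B_j$ lying between consecutive cuts, and let $\widehat n$ be their total length. Compute
$$\widehat\mu=\frac1{\widehat n}\sum_jf(\mathcal B_j),\qquad \widehat\sigma^2=\frac1{\widehat n}\sum_j\{f(\mathcal B_j)-\widehat\mu\, l(\mathcal B_j)\}^2,\qquad t_n=\widehat n^{1/2}\,\frac{\widehat\mu-\mu(f)}{\widehat\sigma}.$$

2. Draw blocks independently from the empirical law of the $\mathcal B_j$ until their total length exceeds $n$, and discard the last one.

3. Compute $t_n^*$ from these blocks by the same formulas, with $\widehat\mu$ in the role of $\mu(f)$.

An undefined statistic is set to $0$, and $P^*$ denotes probability given the data and the cuts. Nothing below changes if the length used in step 2 is any $n'$ with $n'/n\to1$.

Let $\mathcal F$ be the set of bounded real $f$ such that $e^{itf}$ is nonconstant for every $t\neq0$. It is dense in $L^\infty(\mu)$, since it contains every simple function perturbed by a bounded function with a continuous law. Put

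$$\Delta_n(f)=\sup_x|P(t_n\leq x)-P^*(t_n^*\leq x)|.$$

We say that the ARBB is *consistent* if $\Delta_n(f)=o_P(1)$ for every $f\in\mathcal F$, and *second order correct* if $\Delta_n(f)=o_P(n^{-1/2})$ for every $f\in\mathcal F$. Adding a constant to $f$ changes neither statistic.

## 3 Second order properties of an arbitrary coin

### 3.1 The bootstrap error

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For a bounded centered $f$, set

$$\sigma_n^2=\sigma^2-2\langle f,W_nf\rangle,\qquad m_1(f)=\mu\big(f\,(Wf)^2\big),\qquad m_2(f)=\mu(f\;Wf\;Af).$$

Note that $\sigma_n^2$ is the asymptotic variance under $\Pi_{r_n}$. It has a positive limit by Lemma 2.1.

**Theorem 3.1** *Assume $\mathcal H_0$ and $\mathcal H_1$, and let $f\in\mathcal F$ be centered. Then*

$$P(t_n\leq x)-P^*(t_n^*\leq x)=\Phi(x\sigma_n/\sigma)-\Phi(x)+\mathcal R_n(x),\tag{5}$$

*where $\sup_x|\mathcal R_n(x)|=O_P(n^{-1/2})$. If $W$ is skew then, uniformly in $x$,*

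$$\mathcal R_n(x)=\frac{\varphi(x)}{\sigma^3\sqrt n}\big\{(1+x^2)\,m_1(f)-2m_2(f)\big\}+o_P(n^{-1/2}).\tag{6}$$

**Proof:** The blocks are dependent, so we cannot argue from i.i.d. cycles as in Malinovskii (1987). We combine the spectral method of Nagaev (1957) with an operator renewal equation of the kind used by Sarig (2002).

*Step 1: reduction to two deterministic schemes.* Fix $\eta>0$ with $e^{2\eta}\|R\|<1$. Call a deterministic sequence of block laws $Q_n$ *admissible* if $\sup_nQ_n(e^{\eta l})<\infty$ and the law of $(l(\mathcal B),f(\mathcal B))$ under $Q_n$ converges weakly to its law under $Q_r$.

Generate the cuts of all the coins from one i.i.d. uniform sequence. Let $h$ be a function of a block with $|h|\leq e^{\eta l}$. If $r_n$ cuts at time $i$, let $h_i^{(n)}$ be the value of $h$ on the following block; otherwise put $h_i^{(n)}=0$. Define $h_i$ in the same way from $r$.

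These sequences are jointly stationary, and $P(h_0^{(n)}\neq h_0)\to0$. Moreover $E|h_0^{(n)}|^2\leq\sum_le^{2\eta l}\|R_n\|^{l-1}$, which is bounded for large $n$. Hence $h_0^{(n)}\to h_0$ in $L^1$ and $\max_{i\leq n}|h_i^{(n)}|=O_P(\sqrt n)$. The ergodic theorem for $(h_i)$ gives

$$n^{-1}\sum_jh(\mathcal B_j)\to\beta Q_r(h)\quad\text{in probability.}$$

Every subsequence thus has a further subsequence along which the empirical block laws are almost surely admissible. It is therefore enough to expand the law of the studentized statistic in two schemes.

- **(D)** The blocks are those of the data, and $Q_n=Q_{r_n}$.
- **(R)** The blocks are drawn as in step 2 of § 2.3, from an admissible sequence $Q_n$.

In both schemes put

$$F=f(\mathcal B)-l\,\frac{Q_n(f(\mathcal B))}{Q_n(l)},\qquad \tilde\sigma_n^2=\frac{Q_n(F^2)}{Q_n(l)},\qquad \gamma_n=\frac{Q_n(Fl)}{Q_n(l)},$$

$$w=(F,\;F^2-\tilde\sigma_n^2l-2\gamma_nF,\;Fl-\gamma_nl).$$

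Then $Q_n(w)=0$ and $|w|=O(l^2)$. Let $(U,V,V')$ be the sum of $w$ over the retained blocks. In scheme (D), $F=f(\mathcal B)$ by (4), and $\tilde\sigma_n=\sigma_n$ by the regenerative formula for the variance under $\Pi_{r_n}$.

*Step 2: characteristic functions.* Keep $r_n$, $Q_n$ and $w$ fixed. Let $\psi_k(\mathbf t)$, $\mathbf t\in\mathbb R^3$, be the characteristic function of $(U,V,V')$ for a series of length $k$.

In scheme (D), start the chain from $X_1=x$, let $\mathcal B=(X_1,\dots,X_l)$ run up to the first cut, and define

$$K(z,\mathbf t)g(x)=E_x\big(z^le^{i\mathbf t\cdot w(\mathcal B)}g(X_{l+1})\big).$$

Decomposing according to the cut times gives, for small $|z|$,

$$\sum_{k\geq0}z^k\psi_k(\mathbf t)=\langle1,(I-zR_n)^{-1}1\rangle+\big\langle1,K(z,0)\,(I-K(z,\mathbf t))^{-1}(I-zR_n)^{-1}1\big\rangle.\tag{7}$$

In scheme (R), let $K(z,\mathbf t)$ be the scalar $Q_n(z^le^{i\mathbf t\cdot w})$. Then

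$$\sum_{k\geq0}z^k\psi_k(\mathbf t)=(1-K(z,\mathbf t))^{-1}\sum_{k\geq0}z^kQ_n(l>k).\tag{8}$$

In both cases, the $\mathbf t$-derivatives of order $j\geq0$ of the coefficient of $z^l$ in $K$ have norm $O(l^{2j}e^{-\eta l})$. They converge as $n\to\infty$, locally uniformly in $\mathbf t$. In (R) these two facts follow from admissibility. In (D) the coefficient is dominated by $R_n^{l-1}C_n$, and convergence follows on replacing its $l$ transition kernels one at a time by their limits. So $K$ is holomorphic on $|z|<e^\eta$, smooth in $\mathbf t$, and converges locally uniformly with all its derivatives to a limit $K_\infty$.

We claim that $I-K_\infty(z,(t,0,0))$ is invertible whenever $|z|\leq1$ and $(z,t)\neq(1,0)$. In scheme (D),

$$I-K_\infty(z,(t,0,0))=(I-ze^{itf}R)^{-1}(I-ze^{itf}\Pi).\tag{9}$$

As $\Pi$ is compact, non-invertibility would give $g=ze^{itf}\Pi g$ for some $g\neq0$. By (2), $g$ is constant. Then $ze^{itf}=1$, which forces $(z,t)=(1,0)$.

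In scheme (R), $K_\infty(z,(t,0,0))=\beta^{-1}\langle\check s,g\rangle$ with $g=(I-ze^{itf}R)^{-1}(ze^{itf}s)$. If this number equals $1$, then $g=ze^{itf}\Pi_rg$, and Lemma 2.1 leads to the same conclusion.

At $(1,0)$, the eigenvalue $1$ of $K$ and of $K_\infty$ is isolated and algebraically simple. In (R) this is trivial. In (D) the operator is compact, its fixed vectors are the constants by (9), and its left eigenvector $\check s/\beta$ pairs with $1$ to give $1$.

Perturbation theory for a simple isolated eigenvalue (Kato (1976)) gives, near $(1,0)$, an eigenvalue $\lambda(z,\mathbf t)$ and an eigenprojection, both holomorphic in $z$ and smooth in $\mathbf t$. There $(I-K)^{-1}$ is this projection divided by $1-\lambda$, plus a regular term. At $(1,0)$ we have $\partial_z\lambda=Q_n(l)\geq1$ and $\nabla_{\mathbf t}\lambda=iQ_n(w)=0$. The equation $\lambda=1$ therefore has a unique root $z=e^{-\Lambda(\mathbf t)}$ near $1$. This root is simple, $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$.

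By the claim and compactness, there are $z_1>1$ and $t_0>0$ such that this root is the only singularity of (7) or (8) in $|z|\leq z_1$, for all $|\mathbf t|\leq t_0$ and large $n$. We take $t_0$ small enough to keep it away from the circle $|z|=z_1$. The residue theorem gives

$$\psi_k(\mathbf t)=\exp\{k\Lambda(\mathbf t)+\Gamma(\mathbf t)\}+O(z_1^{-k}),\qquad|\mathbf t|\leq t_0,\tag{10}$$

with $\Gamma(0)=0$. The bound is uniform in large $n$ and also holds for each $\mathbf t$-derivative of the remainder. The functions $\Lambda$ and $\Gamma$ converge, with their derivatives, to those of the limiting scheme.

Likewise, by the claim and Cauchy's estimate, for each $T$ there is $t_1>0$ such that, uniformly in large $n$,

$$\psi_k(t,u,0)=O(e^{-t_1k}),\qquad t_0/2\leq|t|\leq T,\quad|u|\leq t_1.\tag{11}$$

Define

$$v_n^2=-\partial_1^2\Lambda(0),\quad\chi_n=-\partial_1\partial_2\Lambda(0),\quad\kappa_n=i\partial_1^3\Lambda(0),\quad b_n=-i\partial_1\Gamma(0).$$

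In (R), differentiating $Q_n(e^{-\Lambda l+itF})=1$ twice gives $v_n=\tilde\sigma_n$. In (D), (9) shows that $e^{\Lambda(t,0,0)}$ is the leading eigenvalue of $e^{itf}\Pi$. Hence $v_n=\sigma$, and $\kappa_n$ is the asymptotic third cumulant of the sums of $f(X_i)$.

*Step 3: studentization.* Take $k=n$ and $\epsilon=1/100$. By (10), all moments of $(U,V,V')/\sqrt n$ are bounded. Outside an event of probability $O(n^{-1})$, these three sums are therefore at most $n^{1/2+\epsilon}$ in modulus, and all blocks, including the discarded pieces, have length at most $\log^2n$.

Write $\widehat n$ for the retained length in either scheme. The statistic is $U$ divided by the square root of

$$\sum_j\Big(F_j-\frac{l_jU}{\widehat n}\Big)^2=\tilde\sigma_n^2\widehat n+V-\frac{2UV'}{\widehat n}+\frac{U^2}{\widehat n^2}\sum_jl_j^2=n\tilde\sigma_n^2+V+O(n^{3\epsilon}).$$

It is $O(n^\epsilon)$ on the good event, so we need only consider $|x|\leq n^{2\epsilon}$. Put $U_x=U-xV/(2\tilde\sigma_n\sqrt n)$. Expanding the square root shows that, on the good event, the event that the statistic is at most $x$ lies between the two events $\{U_x\leq x\tilde\sigma_n\sqrt n\pm n^{-1/4}\}$.

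The characteristic function of $U_x$ is $\psi_n(t,-tx/(2\tilde\sigma_n\sqrt n),0)$. Let $|t|\leq t_0/2$ with $t_0$ small, and write $u=t\sqrt n$. By (10) and Taylor's formula, it equals

$$e^{-v_x^2u^2/2}\Big(1+\frac{ib_xu+\kappa_x(iu)^3/6}{\sqrt n}\Big)+O\Big(\frac{u^2+u^6}{n}e^{-v_n^2u^2/4}+|t|z_1^{-n}\Big),$$

where, uniformly in $|x|\leq n^{2\epsilon}$,

$$v_x^2=v_n^2-\frac{x\chi_n}{\tilde\sigma_n\sqrt n}+O(x^2/n),\qquad b_x=b_n+o(1),\qquad\kappa_x=\kappa_n+o(1).$$

Apply Esseen's smoothing inequality (Feller (1971), XVI.3) on $|t|\leq T$, using (11) for $|t|\geq t_0/2$. The error of the corresponding one-term expansion of the law of $U_x$ is at most $O(n^{-1})+\mathrm{const}/(T\sqrt n)$. As $T$ is arbitrary, it is $o(n^{-1/2})$. The shifts $\pm n^{-1/4}$ change the expansion by $O(n^{-3/4})$.

With $y=x\tilde\sigma_n/v_n$, the distribution function of the statistic is therefore

$$\Phi(y)+\frac{\varphi(y)}{\sqrt n}\Big\{-\frac{b_n}{v_n}+\frac{\chi_nx^2}{2v_n^3}+\frac{\kappa_n(1-y^2)}{6v_n^3}\Big\}+o(n^{-1/2}),\tag{12}$$

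uniformly in $x$. We have $y=x\sigma_n/\sigma$ in (D) and $y=x$ in (R). This proves the first assertion.

*Step 4: comparison of the constants.* Assume that $W$ is skew. Then $G$ and $G_r$ have the same symmetric part, $A_r=A-W$, and $\sigma_n\to\sigma$.

Let $(b,\chi,\kappa)$ and $(b',\chi',\kappa')$ be the limits of the constants in (D) and in (R). The first triple is that of scheme (D) with the fixed coin $r$. The second is that of scheme (D) for the chain $\Pi_r$ with the regenerative coin $s(x)\check s(y)/(\beta p_r(x,y))$. Indeed, for this pair the last term of (7) is (8) multiplied by $E(z^\tau)$, where $\tau$ is the first cut time, and this factor changes neither $\Lambda$ nor $\nabla\Gamma(0)$. The two pairs have the same operator $R$ and the same block law. It remains to see how the constants depend on $\Pi$ when $R$ is fixed.

First, $b=\lim EU$, and $-EU$ is the expected sum of $f$ over the discarded observations. An observation is discarded when there is no cut on one side of it. Thus $EU$ is expressed through $R$ alone, and $b=b'$.

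Next, ordering the three time indices in the third moment gives

$$\kappa=\mu(f^3)+3\mu\big(f^2(Gf+G^\top f)\big)+6\mu(f\;Gf\;G^\top f).$$

Since $Gf\;G^\top f=\frac14(Gf+G^\top f)^2-(Af)^2$, we obtain

$$\kappa-\kappa'=-6\mu\big(f\{(Af)^2-(Af-Wf)^2\}\big)=6m_1-12m_2.\tag{13}$$

Finally, $\chi=\lim n^{-1}\mathrm{Cov}(U,V)$. Write $i\sim j$ if no cut separates $X_i$ from $X_j$, and let $\gamma=\lim\gamma_n$. By the Cauchy-Schwarz inequality, restoring the discarded pieces changes the covariance by $O(\sqrt n)$. Hence

$$\chi+2\gamma\sigma^2=\lim\frac1n\sum_{i,j,k\leq n}E\big(f(X_i)f(X_j)f(X_k)I\{i\sim j\}\big).$$

The terms with $\min(i,j)\leq k\leq\max(i,j)$ involve only $R$. Put $L=\sum_{k\geq1}R^k$. By the Markov property, the terms with $k>\max(i,j)$ and those with $k<\min(i,j)$ contribute respectively

$$\mu\big(f\,(f+2L^\top f)\,Gf\big)\qquad\text{and}\qquad\mu\big(f\,(f+2Lf)\,G^\top f\big).$$

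Therefore $\chi-\chi'=2\mu\big(f\;Wf\;(L^\top f-Lf)\big)$.

By (4), $g=(I-R)^{-1}f$ satisfies $\langle\check s,g\rangle=0$, and so $(I-\Pi_r)g=f$. Thus $Lf-G_rf$ is constant, and so is $L^\top f-G_r^\top f$ by the transposed argument. As $\mu(f\,Wf)=0$, these constants contribute nothing, and

$$\chi-\chi'=-4\mu(f\;Wf\;A_rf)=4m_1-4m_2.\tag{14}$$

Inserting (13) and (14) in (12) gives (6). ■

### 3.2 Characterization of the valid coins

An *angle* is a measurable map $\theta:E\to\mathbb R/\mathbb Z$ that is uniformly distributed under $\mu$. Let $J_\theta$ be the skew operator with kernel

$$j(x,y)=\tfrac12-\{\theta(x)-\theta(y)\}.$$

It multiplies $e^{2\pi ik\theta}$ by $1/(2\pi ik)$ for $k\neq0$, and it vanishes on the orthogonal complement of these functions. Thus, for a centered $f$, we have $J_\theta f=u(\theta)$ with $u$ periodic and $u'(\theta)=E_\mu(f\mid\theta)$. For bounded centered $f$ this gives

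$$\mu\big(f\,(J_\theta f)^2\big)=\int_0^1u'u^2=0.\tag{15}$$

We call $r$ a *sawtooth coin* if there are an angle $\theta$ and real numbers $a$ and $a'\neq0$ such that

$$A=aJ_\theta\qquad\text{and}\qquad W=a'J_\theta.$$

Such a coin is never regenerative. For a reversible chain the first condition holds with $a=0$, whatever the angle.

**Theorem 3.2** *Assume $\mathcal H_0$ and $\mathcal H_1$.*

*(i) The ARBB is consistent if and only if $W$ is skew.*

*(ii) It is second order correct if and only if $r$ is a regenerative or a sawtooth coin and*

$$\sqrt n\,\langle f,W_nf\rangle\to0\quad\text{for every } f\in\mathcal F.\tag{16}$$

*For a fixed coin, condition (16) may be omitted.*

*(iii) If $r$ is of neither type, there is a closed nowhere dense subset of $L^\infty(\mu)$ such that every $f\in\mathcal F$ outside it satisfies $P(\Delta_n(f)\geq\epsilon n^{-1/2})\to1$ for some $\epsilon>0$.*

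The proof rests on two lemmas, which solve the equations $m_1=0$ and $m_2=0$.

**Lemma 3.3** *Under $\mathcal H_0$, suppose that $W$ is skew and nonzero, and that $m_1(f)=0$ for every bounded centered $f$. Then $W=a'J_\theta$ for some angle $\theta$ and some $a'\neq0$.*

**Proof:** We work with complex functions. We first check that the eigenfunctions of $W$ with a nonzero eigenvalue $\zeta$ belong to $L^4$.

The operators $\Pi^k-M$ and $\Pi_r^k-M$ have norm at most $2$ on $L^1$ and $L^\infty$, and geometrically small norm on $L^2$. By the Riesz-Thorin theorem, $W$ is bounded on every $L^q$ with $1<q<\infty$. An operator that is compact on $L^2$ and bounded on $L^8$ is compact on $L^4$ (Krasnosel'skii (1960)). The Fredholm alternative then gives

$$\dim\ker_{L^4}(W-\zeta)=\dim\ker_{L^{4/3}}(W^\top-\zeta)\geq\dim\ker_{L^2}(W^\top-\zeta)=\dim\ker_{L^2}(W-\zeta).$$

So the eigenspaces in $L^4$ and $L^2$ coincide.

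By polarization and continuity, the hypothesis yields

$$\mu(h\;Wf\;Wg)+\mu\big((f\,Wg+g\,Wf)\,Wh\big)=0$$

for all centered $f,g,h\in L^4$. Since $W$ is skew and its range consists of centered functions, this means that

$$Wf\;Wg-\mu(Wf\;Wg)=W(f\,Wg+g\,Wf).\tag{17}$$

This is the Rota-Baxter identity of weight zero, modulo constants. It allows us to argue as Halmos & von Neumann (1942) do for systems with discrete spectrum.

Write the nonzero eigenvalues of $W$ as $1/(i\omega)$, $\omega\in\Omega$. The set $\Omega$ is real, nonempty and symmetric, and $|\omega|\geq1/\|W\|$ on it. Let $g$ and $g'$ be eigenfunctions for $\omega$ and $\omega'$. They are centered, and (17) becomes

$$gg'-\mu(gg')=i(\omega+\omega')\,W(gg').$$

Taking $g'=\bar g$ shows that $|g|$ is constant. Taking for $g'$ the conjugate of another eigenfunction for $\omega$ shows that each eigenspace has dimension one. If $\omega+\omega'\neq0$, then $\mu(gg')=0$ by orthogonality, so $gg'$ is an eigenfunction for $\omega+\omega'$.

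Hence $\Omega\cup\{0\}$ is a discrete subgroup $\omega_0\mathbb Z$ of $\mathbb R$. Write a unimodular eigenfunction for $\omega_0$ as $e^{2\pi i\theta}$. The eigenfunction for $k\omega_0$ is then $e^{2\pi ik\theta}$. These functions are centered for all $k\neq0$, so $\theta$ is uniform. The spectral theorem gives $W=(2\pi/\omega_0)J_\theta$. ■

**Lemma 3.4** *Under $\mathcal H_0$, let $\theta$ be an angle such that $\mu(f\;J_\theta f\;Af)=0$ for every bounded centered $f$. Then $A=aJ_\theta$ for some real $a$.*

**Proof:** Let $\alpha$ be the antisymmetric kernel of $A$. For any kernel $k$, write $dk(x,y,z)=k(x,y)+k(y,z)+k(z,x)$. The sum of $j(x,y)\alpha(x,z)$ over the six permutations of $(x,y,z)$ equals $d(j\alpha)-dj\,d\alpha$, where $j\alpha$ is the pointwise product.

By polarization of the hypothesis, this symmetric function is orthogonal to all products $f(x)g(y)h(z)$ of centered functions. Its Hoeffding decomposition thus has no term of order three, and it is a symmetric sum of functions of two variables. As $j\alpha$ is symmetric, there is a symmetric kernel $k$ such that

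$$dj\;d\alpha=dk.\tag{18}$$

Let $x,y,z,u$ have distinct angles in increasing cyclic order. On each of the four triples below, $dj=-1/2$. Moreover

$$d\alpha(x,y,z)+d\alpha(x,z,u)=d\alpha(x,y,u)+d\alpha(y,z,u),$$

because both sides are the sum of $\alpha$ around the quadrilateral. By (18), $dk$ satisfies the same relation. Since $k$ is symmetric, the relation reduces to $k(x,z)=k(y,u)$, for almost all such quadruples.

Let $I_1$ and $I_2$ be disjoint closed arcs. Letting $\theta(y)$ and $\theta(u)$ range over the two complementary arcs, we see from Fubini's theorem that $k$ is a.e. constant on $\theta^{-1}(I_1)\times\theta^{-1}(I_2)$. The interiors of the rectangles $I_1\times I_2$ cover the torus minus its diagonal, which is connected. So $k$ is a.e. constant.

Since $(dj)^2=1/4$, (18) now gives $d\alpha=a\,dj$ for a constant $a$. Both $\alpha$ and $j$ have zero margins, so integrating out $z$ gives $\alpha=aj$. ■

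**Proof of Theorem 3.2:** By (5), $\Delta_n(f)=o_P(1)$ exactly when $\langle f,Wf\rangle=0$. Otherwise $\Delta_n(f)$ has a positive limit in probability. As $\mathcal F$ is dense, this proves (i).

Both sides of the equivalence in (ii) imply that $W$ is skew, so we may use (6). The function $\Phi(x\sigma_n/\sigma)-\Phi(x)$ is odd in $x$, and the main term of (6) is even. Their sum is uniformly $o(n^{-1/2})$ if and only if each of them is. Second order correctness is therefore equivalent to (16) together with $m_1(f)=m_2(f)=0$ for all centered $f\in\mathcal F$. By density, the latter identities then hold for all bounded centered $f$.

If these identities hold and $W\neq0$, Lemmas 3.3 and 3.4 show that $r$ is a sawtooth coin. Conversely, they are trivial when $W=0$, and they follow from (15) for a sawtooth coin. For a fixed coin with $W$ skew, (16) is automatic.

For (iii), consider the three continuous polynomials $\langle f,Wf\rangle$, $m_1(f-\mu(f))$ and $m_2(f-\mu(f))$ on $L^\infty(\mu)$. By what precedes, they do not all vanish identically. The zero set of the first one that does not is closed and nowhere dense. Outside this set, the lower bound follows from (5) or from the even part of the expansion. ■

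The exceptional family is absent from the usual implementations.

**Corollary 3.5** *Assume $\mathcal H_0$, $\mathcal H_1$ and one of the following:*

*(a) $r(x,\cdot)=0$ for $x$ outside a set $S$ with $\mu(S)<1$;*

*(b) $E$ is a compact metric space, $\mu$ has full support, and $p$ and $r$ are continuous.*

*Then the ARBB is second order correct if and only if $r$ is regenerative and (16) holds.*

**Proof:** Suppose that $W=a'J_\theta$ with $a'\neq0$.

In case (a), (3) gives $(I-\Pi)W=(\Pi-\Pi_r)Z_r$, and the kernel of $\Pi-\Pi_r$ vanishes for $x\notin S$. Applying this to $g=e^{2\pi i\theta}$ gives $\Pi g=g$ outside $S$. But $|\Pi g(x)|=1$ forces $\theta$ to be constant under $p(x,y)\mu(dy)$. This is impossible, since $\theta$ has a continuous law under $\mu$.

In case (b), $G=(\Pi-M)+(\Pi-M)Z(\Pi-M)$ has a continuous kernel, and so does $G_r$. So $W$ has a continuous antisymmetric kernel $k$, and $dk(x,x,x)=0$. This contradicts $|dk|=|a'|/2$ a.e. ■

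In particular, let $\phi$ be positive on $S$ and zero elsewhere, with $\mu(S)<1$. Suppose that a misspecified estimator produces the limiting coin $I\{x\in S\}\delta\phi(y)/q(x,y)$. Second order correctness then requires $p/q$ to be of the form $u(x)v(y)$ on $S\times S$.

## 4 Construction of non-regenerative coins and examples

We now show that the non-regenerative cases of Theorem 3.2 occur.

**Proposition 4.1** *Assume $\mathcal H_0$, and suppose that $p\geq\delta>0$ on $S\times S$, with $\mu(S)>0$. Let $B$ be an operator with a bounded kernel vanishing outside $S\times S$, such that $B1=B^\top1=0$. If the supremum norm of this kernel is small enough, there is a coin vanishing outside $S\times S$ for which $W=ZBZ$. Consequently:*

*(a) If $X$ is reversible, there is an infinite-dimensional family of non-regenerative coins for which the ARBB is consistent. If $\mu(S)<1$, none of them is second order correct.*

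*(b) If $\inf p>0$, a fixed non-regenerative coin that is second order correct exists if and only if $A=aJ_\theta$ for some angle $\theta$ and some real $a$. In particular, one exists when $X$ is reversible.*

**Proof:** Let $\epsilon$ be the supremum norm of the kernel of $B$, and put

$$D=B(I-ZB)^{-1}=B+BZ(I-BZ)^{-1}B.$$

The kernel of $D$ vanishes outside $S\times S$ and has zero margins. It is bounded by $\epsilon+\epsilon^2\|Z(I-BZ)^{-1}\|$, which is at most $\delta/2$ for small $\epsilon$. Hence

$$c(x,y)=\tfrac\delta2\,I\{x\in S,\ y\in S\}+D(x,y)$$

lies between $0$ and $p$, and defines a coin. For this coin $\beta^{-1}s(x)\check s(y)=\frac\delta2I\{x\in S,\ y\in S\}$, so that $\Pi-\Pi_r=D$. It follows that $Z_r=(Z^{-1}+D)^{-1}=Z-ZBZ$.

For (a), take any small nonzero skew $B$. Since $Z=Z^\top$, the operator $W$ is skew and nonzero, and Theorem 3.2 and Corollary 3.5 apply. These operators $B$ span an infinite-dimensional space because $\mu$ is nonatomic.

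In (b), necessity follows from Theorem 3.2. For sufficiency, take $S=E$ and $B=a'(I-\Pi)J_\theta(I-\Pi)$, whose kernel is bounded by $2|a'|$. For small $a'\neq0$ we obtain $W=a'J_\theta$. ■

**Example 1 (a sawtooth coin).** Let $p=1$ on $[0,1)^2$, with $\mu$ uniform, and let $r$ be given by (1). Then $s=\check s=\beta=1/(e-1)$ and

$$p_r(x,y)=\frac{e^{-\{y-x\}}}{1-e^{-1}}.$$

The ARBB thus imitates a Poisson process wound around the circle. For $k\neq0$, the operator $\Pi_r$ multiplies $e^{2\pi ikx}$ by $1/(1-2\pi ik)$, so $Z_r$ multiplies it by $1-1/(2\pi ik)$. As $Z=I$, we get $A=0$ and $W=J_\theta$ with $\theta(x)=x$.

**Example 2 (time reversal).** Suppose that $\mu$ is nonatomic and $\delta\leq p\leq2\delta$. Take

$$r(x,y)=\frac{\delta+p(x,y)-p(y,x)}{p(x,y)}.$$

Then $\Pi_r=\Pi^\top$ and $W=2A$. Every sum $\sum_{i\leq n}f(X_i)$ has exactly the same stationary law under $\Pi$ and under $\Pi_r$. Nevertheless, by (6), the bootstrap error for a centered $f\in\mathcal F$ is

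$$\frac{4x^2\varphi(x)}{\sigma^3\sqrt n}\,\mu\big(f(Af)^2\big)+o_P(n^{-1/2}).$$

The ARBB is consistent, but it is second order correct only if $A$ is a multiple of some $J_\theta$.

**Example 3 (a consistent estimate of the density).** Condition (16) matters even when the limiting coin is Nummelin's. Let $X$ be i.i.d. uniform on $[0,1]$, with $S=E$, $\phi=1$, $\delta=1/2$ and $f(x)=\sqrt3(2x-1)$. Take the deterministic estimate

$$p_m(x,y)=1+m^{-1/2}f(x)f(y),\qquad m=\lfloor n^{2/3}\rfloor,$$

and $r_n=1/(2p_m)$ for large $n$. The kernel of $\Pi-\Pi_{r_n}$ is $-\frac12m^{-1/2}f(x)f(y)+O(m^{-1})$. By (3), $\sigma_n^2=1+m^{-1/2}+O(m^{-1})$, while $\sigma^2=1$. By (5), $\Delta_n(f)$ is of exact order $n^{-1/3}$.

This example meets the assumptions of Theorem 3.1 in Bertail & Clémençon (2004) with $\alpha_m=m^{-1/2}\log m$. The studentized rate $n^{-5/6}\log n$ stated there therefore needs a further hypothesis.

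On the other hand, (16) imposes no rate of convergence on the coin. In Proposition 4.1(a), replace $B$ by $\epsilon_nB$, where $\epsilon_n\to0$ arbitrarily slowly. The limiting coin is regenerative and every $W_n$ is skew, so the ARBB is second order correct.

| Fixed coin | Consecutive blocks | $\Delta_n(f)$ |
|---|---|---|
| Regenerative | independent | $o_P(n^{-1/2})$ for all $f\in\mathcal F$ |
| Sawtooth | dependent | $o_P(n^{-1/2})$ for all $f\in\mathcal F$ |
| Any other coin with $W$ skew | dependent | exact order $n^{-1/2}$ for generic $f$ |
| $W$ not skew | dependent | positive limit for generic $f$ |

Table 1: Accuracy of the studentized ARBB under $\mathcal H_0$. "Generic" is meant as in Theorem 3.2(iii).
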